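\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\prox}{prox}

\title{Tight Lower Complexity Bounds for Finite-Sum Optimization\\ with Arbitrary Component Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many bits must be extracted from $n$ smooth functions on $\R^d$ in order to minimize their average. The algorithm may ask any question about one component at a time, with no span assumption and no restriction on sampling. In the strongly convex case, with condition number $\kappa\ge n/2+1$ and polynomially large $d$, every randomized algorithm needs $\Omega(d(n+\sqrt{\kappa n})\log(1/\eps))$ bits, even for quadratics. A quantized Point-SAGA attains this bound at high accuracy. This settles the communication complexity of high-dimensional smooth strongly convex optimization in the blackboard model. The proof replaces the classical zero-chain by a martingale that can be defined for every protocol. It also covers the convex and average smooth cases, and gives a nearly tight bound on the number of exact component function values.
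\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{align}\label{prob}
\min_{x\in\R^d} f(x)\triangleq\frac1n\sum_{i=1}^n f_i(x),
\end{align}
with $L$-smooth, $\mu$-strongly convex components and $\kappa=L/\mu$. Katyusha \cite{katyusha} finds an $\eps$-suboptimal point with $O((n+\sqrt{\kappa n})\log(1/\eps))$ component gradients. Point-SAGA \cite{defazio} has the same rate with the proximal incremental first-order oracle (PIFO), which also returns a proximal point of one component.

A proximal point depends on the whole component, so it could be more useful than a gradient. Woodworth and Srebro \cite{ws} showed that, up to logarithms, it is not. Xie, Luo and Zhang \cite{xlz} obtained the sharp bound of $\Omega((n+\sqrt{\kappa n})\log(1/\eps))$ PIFO calls for methods that draw components from a fixed distribution and stay in the span of past replies. They split a tridiagonal matrix among the components so that only one component at a time can reveal a new coordinate.

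These theorems concern one particular oracle. Whoever holds $f_i$ could instead return a Newton step, an eigenvector, a sketch of the Hessian, or a short code designed for the problem. The known hard instances do not resist such replies: each component is built from a few directions, which its holder could simply name. Woodworth and Srebro leave it unclear what oracle could be more powerful than the proximal one. We therefore ask whether $\sqrt{\kappa n}$ is a property of finite sums or only of the oracles studied so far.

To compare arbitrary oracles one must charge for the size of their replies. The question then becomes that of the communication complexity of (\ref{prob}), which goes back to Tsitsiklis and Luo \cite{tl}. They proved a bound of order $d\log(1/\eps)$ bits for two parties, and Korhonen and Alistarh \cite{ka} proved one of order $nd\log(1/\eps)$ for $n$ parties at high accuracy. The bounds for regression in \cite{vww,ghadiri} are in terms of the dimension and the bit length of the data. Bounds that grow like $\sqrt\kappa$ have required a restriction: to span-type methods \cite{as}, to span-type methods with unbiased compressors \cite{hhy}, or to matrix--vector products \cite{bhsw,dem,shamir}. We know of no earlier bound for unrestricted protocols that captures the joint dependence on $d$, $n$ and $\kappa$.

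We prove that in high dimension and at high accuracy the answer is
\[
\Theta\big(d\,(n+\sqrt{\kappa n})\log(1/\eps)\big)\ \text{bits}.
\]
So no choice of oracle improves on the known number of calls at a constant number of bits per coordinate. Table~\ref{tab} shows the corresponding statements for all four convex settings of \cite{xlz}. We also show that, up to a factor $\log d$, the same number of \emph{exact} component function values is necessary.

Our hard components are independent random projections of rank $d/n$. From any transcript we build a test vector that is moved only by the component currently speaking. The vector must be long before the problem can be solved, and it grows slowly unless many bits are sent. One ingredient, appending bits to keep the posterior covariance small, is adapted from the ``clean'' protocols of Girish, Sinha, Tal and Wu \cite{gstw}.

\begin{table}[ht]
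\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|}
\hline
& Lower bound in PIFO calls \cite{xlz} & Our lower bound in bits\\
& (span methods, fixed sampling) & (all algorithms, all oracles)\\\hline
smooth, strongly convex & $(n+\sqrt{\kappa n})\log\frac1\eps$ & $d(n+\sqrt{\kappa n})\log\frac1\eps$\\\hline
smooth, convex & $n+\sqrt{nL/\eps}$ & $d(n+\sqrt{nL/\eps})$\\\hline
average smooth, strongly convex & $(n+n^{3/4}\sqrt\kappa)\log\frac1\eps$ & $d(n+n^{3/4}\sqrt\kappa)\log\frac1\eps$\\\hline
average smooth, convex & $n+n^{3/4}\sqrt{L/\eps}$ & $d(n+n^{3/4}\sqrt{L/\eps})$\\\hline
\end{tabular}
\caption{Lower bounds up to constant factors. The parameter ranges are given in Section~\ref{sec:main}. Our bounds require $d$ to exceed a fixed polynomial in the other parameters.}\label{tab}
\end{table}

\section{An Analysis Framework for Arbitrary Oracles}\label{sec:frame}
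Throughout, $n\ge2$, and $c,C$ denote positive absolute constants that may change between occurrences. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Proofs not given in this section are in Appendix~\ref{app}.

\begin{defn}
The class $\mathcal C(L,\mu,\Delta)$ consists of the tuples of $L$-smooth, $\mu$-strongly convex functions $f_1,\dots,f_n$ on $\R^d$ with $f(0)-\min f\le\Delta$ and $\|\nabla f_i(0)\|^2\le2L\Delta$ for all $i$. A tuple is $L$-average smooth if $\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2$ for all $x,y$.
\end{defn}
The bound on $\nabla f_i(0)$ excludes huge linear terms that cancel in the sum, which would make lower bounds in bits trivial.

\begin{defn}\label{def:alg}
At each step an algorithm uses its random seed and the past answers to choose an index $i$ and an arbitrary measurable yes/no question about $f_i$. It solves a class with $K$ bits if, on every instance of the class, it asks at most $K$ questions in expectation and outputs $\hat x$ with $f(\hat x)-\min f\le\eps$ with probability at least $2/3$. A call is a block of consecutive questions about one component.
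\end{defn}
This is the blackboard model with public randomness. The questions are free, so our lower bounds also hold when traffic in both directions is charged. By Markov's inequality they apply to guarantees in expectation as well.

\paragraph{The construction.}
Let $p=1/n$ and assume that $n$ divides $d$. Let $P_1,\dots,P_n$ be independent, uniformly random orthogonal projections of rank $pd$. Fix a unit vector $b$ and $\lambda\in(0,2]$, and put
\[
H=\sum_{i=1}^nP_i,\qquad x_\lambda=(H+\lambda I)^{-1}b.
\]
\begin{prop}\label{prop:spec}
There is an absolute constant $C_1\ge1$ such that, if $d\ge Cn/\lambda$, then with probability at least $0.98$ we have $\|H\|\le144$ and $\langle b,x_\lambda\rangle\le C_1\lambda^{-1/2}$.
\end{prop}

A \emph{protocol} is a sequence of $T$ messages, not necessarily discrete. Let $\F_t$ be generated by the seed and the first $t$ messages. The speaker $i_t$ of message $t$ is $\F_{t-1}$-measurable. Given $\F_{t-1}$ and all the projections, the law of message $t$ depends on the projections only through $P_{i_t}$. Let $J_t$ be the mutual information, in nats, between $(P_1,\dots,P_n)$ and $\F_t$.

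By induction on $t$, the projections are independent given $\F_t$, and message $t$ changes only the conditional law of $P_{i_t}$. Define
\[
M_i(t)=\E[P_i\mid\F_t],\quad N_i=M_i-pI,\quad S_i=M_i+pI,\quad \Sigma_i=M_i-M_i^2,\quad M=\sum_iM_i,
\]
and let $D_t=M_{i_t}(t)-M_{i_t}(t-1)$. Then $\E[D_t\mid\F_{t-1}]=0$ and $\|D_t\|\le1$. Since $P_i^2=P_i$, we have $\Sigma_i=\E[(P_i-M_i)^2\mid\F_t]$.

We measure time by a clock. With $S=S_{i_t}(t-1)$ and $S'=S_{i_t}(t)$, message $t$ advances it by
\[
\chi_t=\min\{1,p\psi_t\},\qquad \psi_t=\tr(S^{-1}D_t)-\log\det S'+\log\det S\ge0.
\]
On average, one unit of the clock costs $d$ nats.
\begin{lemma}\label{lem:info}
Every protocol satisfies $\E\sum_{s\le t}\chi_s\le J_t/d$ and $\sum_i\E\|N_i(t)\|_F^2\le6J_t/d$.
\end{lemma}

A speaker might disclose a vector only up to sign. The others could then use it before it shows in the posterior mean. We prevent this as follows. Let $\tau=\sqrt{12/d}$, and call a protocol \emph{clean} if $\Var(x^\top P_iy\mid\F_t)\le\tau$ for all $t,i$ and all unit vectors $x,y$.
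\begin{lemma}\label{lem:clean}
If $J_T<\infty$, bits can be appended to the messages so that the protocol becomes clean and each $J_t$ at most doubles.
\end{lemma}

\paragraph{The test vector.}
Define $\theta>0$ and $\beta$ by
\[
\beta=\frac{1+\theta}{1-p},\qquad \lambda=\frac{\theta^2}{\beta}.
\]
Since $\lambda\le2$, we have $\theta\le5$, $1\le\beta\le12$ and $\sqrt\lambda\le\theta\le\sqrt{12\lambda}$. Start from $w_i(0)=0$, and at all times put
\[
z=b+\sum_iw_i,\qquad u_i=z-w_i .
\]
At step $t$, add to $w_{i_t}$ the vector
\[
e_t=-\beta D_t\,u_{i_t}(t-1).
\]
Thus $z$ and every $u_l$ with $l\ne i_t$ move by $e_t$, while $u_{i_t}$ stays fixed. All these processes are martingales.

\begin{lemma}\label{lem:id}
Let $q_i(t)=\beta\sum_{s\le t,\ i_s\ne i}N_i(s-1)e_s$ and $\alpha=\theta(p+1/\beta)\in(0,\theta]$. At all times,
\begin{align}\label{eq:id}
(M+\lambda I)z=-\alpha b+\beta\sum_i\Sigma_iu_i+\sum_i\Big(M_i-\frac\theta\beta I\Big)q_i .
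\end{align}
\end{lemma}
\begin{proof}
The vector $w_i+\beta N_iu_i$ starts at zero, does not move when $i$ speaks, and moves by $\beta N_ie_t$ otherwise. So it equals $q_i$, which means that
\[
\beta M_iu_i=(1+\beta p)u_i-z+q_i .
\]
Multiply by $M_i$ and use $M_i^2=M_i-\Sigma_i$ and $1+\beta p-\beta=-\theta$. This gives
\[
M_iz=-\theta M_iu_i+\beta\Sigma_iu_i+M_iq_i .
\]
Substitute the first display for $M_iu_i$ and sum over $i$. The claim follows from $\sum_iu_i=(n-1)z+b$ and $(1+\beta p)(n-1)-n=\theta$.
\end{proof}

The following picture may help, although the proofs do not use it. The tridiagonal recurrence in \cite{xlz} has a decaying solution, which gives the minimizer, and a growing solution. The vector $z$ plays the role of the part of the growing solution uncovered so far. Leaving $w_i$ out of $u_i$ is the non-backtracking rule behind the Ihara--Bass formula \cite{bass}. The negative sign of $b$ in (\ref{eq:id}) will produce the contradiction.

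In the next three lemmas we set $\Lambda=d^{1/120}$ and $R=\Lambda^2$, and we assume:
\begin{align}\label{standing}
\text{the protocol is clean,}\quad d\ge C,\quad\text{and}\quad \max\{n,\ 1/\theta,\ J_T/d\}\le\Lambda .
\end{align}
Let $\xi_t=(N_1,\dots,N_n,u_1,\dots,u_n)$ be the state at time $t$, with $\|\xi\|^2=\sum_i(\|N_i\|_F^2+\|u_i\|^2)$. Let $\bar\sigma$ be the first time that $\|\xi_t\|>R$, or $T$ if there is none.

The first lemma replaces the zero-chain property. It says that a message moves known vectors only in new directions.
\begin{lemma}\label{lem:fresh}
Let $\sigma\le\bar\sigma$ be a stopping time. Let $X(\cdot)$ and $y(\cdot)$ be $\F_\sigma$-measurable maps from $\{\|\xi\|\le R\}$ to matrices with $d$ columns and to $\R^d$. Suppose that, on $\{\sigma<\bar\sigma\}$, both are bounded by $12R^2$ and $12R^2$-Lipschitz, in Frobenius norm for $X$. Then for each $i$,
\[
\E\sum_{\sigma<t\le\bar\sigma,\ i_t=i}\|X(\xi_{t-1})\,D_t\,y(\xi_{t-1})\|^2\le\Lambda^{-8}.
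\]
\end{lemma}
Taking $y=\beta u_i$ and $X=N_l$ or $X=b^\top$, we get
\begin{align}\label{eq:err}
\E\,\mathcal E\le n^2\Lambda^{-8}\quad\text{for}\quad \mathcal E\triangleq\sum_{t\le\bar\sigma}\sum_{l=1}^n\|N_l(t-1)e_t\|^2,
\qquad\quad \E\sum_{t\le\bar\sigma}\langle b,e_t\rangle^2\le n\Lambda^{-8}.
\end{align}

Next we cut time into windows. Let $c_0=10^{-5}$ and $\sigma_0=0$. Let $\sigma_{a+1}$ be the first $t\le\bar\sigma$ with $\sum_{\sigma_a<s\le t}\chi_s>c_0n$, or $\bar\sigma$ if there is none. Put
\[
W(t)=\sum_{s\le t}\|e_s\|^2,\qquad V(t)=\sum_iu_i(t)^\top\Sigma_i(t)u_i(t).
\]
\begin{lemma}\label{lem:growth}
For an absolute constant $C_0$ and all $a\ge0$,
\[
1+\theta\,\E W(\sigma_a)\le e^{C_0\theta a}\qquad\text{and}\qquad \E V(\sigma_a)\le3e^{C_0\theta a}.
\]
\end{lemma}

We can now show that a short protocol cannot certify a small residual.
\begin{lemma}\label{lem:cert}
There are absolute constants $c_1,\delta_0>0$ with the following property. Let $1/\Lambda\le\delta\le\delta_0$ and $\E\sum_{t\le T}\chi_t\le c_1(n/\theta)\log(1/\delta)$. Let the vector $x$ and the event $\mathcal S$ be $\F_T$-measurable, with $\|(H+\lambda I)x-b\|^2\le\delta\theta$ almost surely on $\mathcal S$. Then $\PP(\mathcal S)<1/2$.
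\end{lemma}
\begin{proof}
Take $c_1=c_0/(40C_0)$ and $k=\lceil20c_1\log(1/\delta)/(c_0\theta)\rceil$. Then $e^{C_0\theta k}\le C\delta^{-1/2}$.

If $\sigma_k<\bar\sigma$, the clock has exceeded $c_0nk$, and this has probability at most $1/20$. By Lemmas~\ref{lem:info} and~\ref{lem:growth},
\[
\E\|\xi_{\sigma_k}\|^2\le6\Lambda+n(1+\E W(\sigma_k))\le C\Lambda^{5/2},
\]
so $\|\xi_{\sigma_k}\|>R$ has probability at most $1/20$. Outside these two events, $\sigma_k=T$.

At time $\sigma_k$, orthogonality of martingale increments gives
\[
\E\|z\|^2=1+\E W(\sigma_k),\qquad \E(\langle b,z\rangle-1)^2\le n\Lambda^{-8},\qquad \sum_i\E\|q_i\|^2\le\beta^2\E\mathcal E .
\]
Apply Markov's inequality, Lemma~\ref{lem:growth} and (\ref{eq:err}). With probability at least $0.7$, we have at time $T$
\begin{align}\label{eq:good}
\langle b,z\rangle\ge\tfrac12,\qquad \|z\|^2\le C\theta^{-1}\delta^{-1/2},\qquad V\le C\delta^{-1/2},\qquad \sum_i\|q_i\|\le C\Lambda^{-5/2}.
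\end{align}
We show that (\ref{eq:good}) and $\mathcal S$ cannot both hold.

Let $r=(M+\lambda I)x-b$. By conditional independence, on $\mathcal S$,
\[
\|r\|^2+\sum_ix^\top\Sigma_ix=\E\big[\|(H+\lambda I)x-b\|^2\mid\F_T\big]\le\delta\theta .
\]
Write $x=A(b+r)$ with $A=(M+\lambda I)^{-1}$. Then $\|x\|\le2/\lambda\le24\Lambda^2$ and
\[
\langle b,x\rangle=b^\top Ab+b^\top Ar\ge-\tfrac14r^\top Ar\ge-\frac{\delta\theta}{4\lambda}.
\]
The inner product of (\ref{eq:id}) with $x$ now gives
\begin{align*}
\langle b,z\rangle&=-\langle r,z\rangle-\alpha\langle b,x\rangle+\beta\sum_ix^\top\Sigma_iu_i+\sum_ix^\top\Big(M_i-\frac\theta\beta I\Big)q_i\\
&\le\sqrt{\delta\theta}\,\|z\|+3\delta+12\sqrt{\delta\theta V}+\|x\|\sum_i\|q_i\|
\ \le\ C\delta^{1/4}+C\Lambda^{-1/2}.
\end{align*}
For small $\delta_0$ this is less than $1/2$, contradicting (\ref{eq:good}).
\end{proof}

The next lemma applies to all protocols and is the source of our lower bounds.
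\begin{lemma}\label{lem:base}
Let $\delta\le c$ and $d\ge(n/(\lambda\delta))^C$. Suppose that a protocol outputs $\hat x$ with $\|\hat x-x_\lambda\|^2\le\delta\lambda^{-3/2}$ with probability at least $0.6$. Then
\[
J_T\ge c\,d\,n\lambda^{-1/2}\log(1/\delta).
\]
If every message has at most $d^{1+1/240}$ bits, then also $T\ge c\,n\lambda^{-1/2}\log(1/\delta)$.
\end{lemma}
\begin{proof}
We append a few passes over the components, which turn a small distance into a certified small residual. Projecting $\hat x$ if necessary, assume $\|\hat x\|\le1/\lambda$. Let $m=\lceil1/\theta\rceil$, let $\mathcal T_m$ be the Chebyshev polynomial, and put
\[
\phi(s)=\frac{73\,(1-\mathcal T_m(1-s/73))}{m^2s}.
\]
This polynomial has degree $m-1$, $\phi(0)=1$, and $0\le s\phi(s)\le146/m^2$ on $[0,146]$. Write $\phi(s)=1-s\pi(s)$ and $A=H+\lambda I$, and let $x'=\hat x-\pi(A)(A\hat x-b)$. Then $Ax'-b=A\phi(A)(\hat x-x_\lambda)$. By Proposition~\ref{prop:spec}, with probability at least $0.58$,
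\[
\|Ax'-b\|\le146\,\theta^2\sqrt\delta\,\lambda^{-3/4}\le C_2\sqrt{\delta\theta}
\]
for an absolute constant $C_2$.

Computing $x'$ by Horner's rule, and then its residual, takes $m$ products with $H$. Each product $Hv$ takes $n$ messages, in which the components send rounded values of $P_iv$. The coefficients of $\pi$ are at most $C^m$, and $\|A\|\le n+2$ always. Hence all vectors have norm at most $(Cn)^m/\lambda$, and rounding errors are amplified by at most $(Cn)^m$.

Rounding to a net of a ball, we can therefore use messages of $O(d(m\log n+\log\frac1{\lambda\delta}))$ bits. They give a point $x$ with $\|A(x-x')\|\le\sqrt{\delta\theta}$ and an estimate of $Ax-b$ with error at most $\sqrt{\delta\theta}$. Let $\mathcal S$ be the event that this estimate has norm at most $(C_2+2)\sqrt{\delta\theta}$. Then $\PP(\mathcal S)\ge0.58$, and on $\mathcal S$ we have $\|Ax-b\|^2\le\delta'\theta$ with $\delta'=(C_2+3)^2\delta$.

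Clean the extended protocol by Lemma~\ref{lem:clean}. By Lemma~\ref{lem:info} and $\chi_t\le1$, its expected total clock is at most
\[
\min\{2J_T/d,\ T\}+nm,
\]
where $J_T$ and $T$ refer to the original protocol, and $nm\le6n/\theta$. Suppose that either conclusion fails. For small $c$, the clock bound is then at most $c_1(n/\theta)\log(1/\delta')$. The total information is at most $d^{1+1/240}(n/(\lambda\delta))^{O(1)}$, so for large $C$ both (\ref{standing}) and $\delta'\ge1/\Lambda$ hold. This contradicts Lemma~\ref{lem:cert}.
\end{proof}

\section{Main Results}\label{sec:main}
The strongly convex case comes first, with its matching upper bound. The lower bounds in Theorems~\ref{thm:sc}, \ref{thm:c}, \ref{thm:avg} and~\ref{thm:val} hold even for convex quadratic components whose gradients at $0$ all equal a vector known in advance.

\begin{thm}\label{thm:sc}
Let $\kappa=L/\mu\ge n/2+1$, $\eps\le c\Delta$ and $d\ge(\kappa\Delta/\eps)^C$. Every algorithm that solves $\mathcal C(L,\mu,\Delta)$ needs
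\[
\Omega\big(d\,(n+\sqrt{\kappa n})\log(\Delta/\eps)\big)\ \text{bits}.
\]
If each call returns at most $d^{1+1/240}$ bits, it also needs $\Omega((n+\sqrt{\kappa n})\log(\Delta/\eps))$ calls.
\end{thm}

\begin{remark}
The bound on bits does not follow from the bound on calls, because a call may return a single bit. Each hard component is a regularizer plus a quadratic of rank $d/n$, so one might hope to answer calls with $d/n$ bits. The theorem shows that shorter replies must be paid for with proportionally more calls.
\end{remark}

\begin{thm}\label{thm:up}
Let $\kappa\ge1$, $\eps\le\Delta$ and $d\ge\log(n\kappa\Delta/\eps)$. Then $\mathcal C(L,\mu,\Delta)$ can be solved with $O(d(n+\sqrt{\kappa n})\log(n\kappa\Delta/\eps))$ bits.
\end{thm}

\begin{corollary}\label{cor}
For all $n\ge2$, $\kappa\ge1$, $\eps\le c\Delta/(n^4\kappa)$ and $d\ge(\Delta/\eps)^C$, the optimal number of bits for $\mathcal C(L,\mu,\Delta)$ is $\Theta(d(n+\sqrt{\kappa n})\log(\Delta/\eps))$.
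\end{corollary}

\begin{remark}
Up to logarithmic factors, the upper bound is known from compressed accelerated methods \cite{adiana,hhy}. We include a short proof so that the two bounds agree up to a constant.
\end{remark}

The remaining rows of Table~\ref{tab} are as follows. Here $x^*$ denotes a minimizer of $f$.

\begin{thm}\label{thm:c}
Let $\eps\le cLB^2/n$ and $d\ge(LB^2/\eps)^C$. Solving the class of $L$-smooth convex components with $\|x^*\|\le B$ needs $\Omega(d(n+B\sqrt{nL/\eps}))$ bits.
\end{thm}

\begin{thm}\label{thm:avg}
Consider $L$-average smooth components.
\begin{enumerate}
\item Let $\kappa\ge6\sqrt n+1$, $\eps\le c\Delta$ and $d\ge(\kappa\Delta/\eps)^C$. The class with $\mu$-strongly convex $f$ and $f(0)-\min f\le\Delta$ needs $\Omega(d(n+n^{3/4}\sqrt\kappa)\log(\Delta/\eps))$ bits.
\item Let $\eps\le cLB^2/\sqrt n$ and $d\ge(LB^2/\eps)^C$. The class with convex $f$ and $\|x^*\|\le B$ needs $\Omega(d(n+Bn^{3/4}\sqrt{L/\eps}))$ bits.
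\end{enumerate}
\end{thm}

Our last result allows replies of infinite precision.

\begin{thm}\label{thm:val}
Let $\kappa\ge n+3$, $\eps\le c\Delta$ and $d\ge(\kappa\Delta/\eps)^C$. A randomized algorithm that solves $\mathcal C(L,\mu,\Delta)$ from exact values $f_i(x)$ needs
\[
\Omega\big(d\,(n+\sqrt{\kappa n})\log(\Delta/\eps)/\log d\big)\ \text{queries}.
\]
The same holds if exact directional derivatives of the components are also available.
\end{thm}

\begin{remark}
Katyusha with finite differences matches Theorem~\ref{thm:val} up to the factor $\log d$. For a single function, Dorn et al.\ \cite{dorn} prove a lower bound of order $d\min\{d,\sqrt\kappa\}$ at high accuracy. Theorem~\ref{thm:val} shows that a finite sum costs a further factor $\sqrt n$, up to the logarithm.
\end{remark}

\section{Constructions and Proofs of the Main Theorems}
For $a,s>0$ and $\lambda\in(0,2]$, define
\begin{align}\label{eq:inst}
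f_i(x)=\frac a2x^\top P_ix+\frac{a\lambda}{2n}\|x\|^2-\frac{as}{n}\langle b,x\rangle .
\end{align}
The average has Hessian $\frac an(H+\lambda I)$ and minimizer $sx_\lambda$. If $n$ does not divide $d$, we add fewer than $n$ coordinates on which $P_i$ and $b$ vanish. Given $\Delta$, choose $s$ so that
\[
\Delta=\frac{C_1as^2}{2n\sqrt\lambda}.
\]
On the event of Proposition~\ref{prop:spec}, $f(0)-\min f\le\Delta$. By strong convexity, an $\eps$-suboptimal point satisfies
\begin{align}\label{eq:dist}
\|\hat x/s-x_\lambda\|^2\le\frac{2n\eps}{a\lambda s^2}=\frac{C_1\eps}{\Delta}\,\lambda^{-3/2}.
\end{align}
Suppose that an algorithm solves these instances with expected cost $K$, in bits or in calls. Stop it when its cost reaches $100K$. The result is a protocol that achieves (\ref{eq:dist}) with probability at least $0.98(2/3-0.01)>0.6$. Lemma~\ref{lem:base} with $\delta=C_1\eps/\Delta$ shows that the algorithm needs
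\begin{align}\label{eq:master}
\Omega\big(d\,n\lambda^{-1/2}\log(\Delta/\eps)\big)\ \text{bits}.
\end{align}
If calls have at most $d^{1+1/240}$ bits, it also needs $\Omega(n\lambda^{-1/2}\log(\Delta/\eps))$ calls.

\subsection{Strongly Convex Case}
\begin{proof}[Proof of Theorem~\ref{thm:sc}]
Take $a=L-\mu$ and $\lambda=n/(\kappa-1)\le2$. Each $f_i$ is $L$-smooth and $\mu$-strongly convex. Also $\|\nabla f_i(0)\|^2=\|\nabla f(0)\|^2\le2L(f(0)-\min f)$. So the instance lies in $\mathcal C(L,\mu,\Delta)$ on the event of Proposition~\ref{prop:spec}. Finally, $n\lambda^{-1/2}=\sqrt{n(\kappa-1)}=\Omega(n+\sqrt{\kappa n})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
We run Point-SAGA \cite{defazio}, analyzed as in \cite{cr}, and quantize its increments in the manner of \cite{qsgd,diana}. The state is $x,g_1,\dots,g_n$, all initially $0$. Let $\bar g$ be the mean of the $g_i$, and put
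\[
g_i^*=\nabla f_i(x^*),\qquad \gamma=(n\mu L)^{-1/2},\qquad \rho=1/(n+\sqrt{\kappa n}).
\]
An exact step draws $i$ uniformly and computes $y=\prox_{\gamma f_i}(x+\gamma(g_i-\bar g))$ and $g=\nabla f_i(y)$. It then replaces $(x,g_i)$ by $(y,g)$. We have
\[
(y-x^*)+\gamma(g-g_i^*)=(x-x^*)+\gamma(g_i-g_i^*-\bar g),
\]
and $2\langle y-x^*,g-g_i^*\rangle\ge\mu\|y-x^*\|^2+\|g-g_i^*\|^2/L$. Squaring and averaging over $i$ gives
\[
(1+\gamma\mu)\E\|y-x^*\|^2+\Big(\gamma^2+\frac\gamma L\Big)\E\|g-g_i^*\|^2\le\|x-x^*\|^2+\frac{\gamma^2}n\sum_j\|g_j-g_j^*\|^2 .
\]
Hence an exact step contracts, in expectation and by the factor $1-\rho$, the potential
\[
\Phi=(1+\gamma\mu)\|x-x^*\|^2+\Big(\gamma^2+\frac\gamma L\Big)\sum_j\|g_j-g_j^*\|^2 .
\]

Let $s_0^2=\rho\eps/(6nL)$. To quantize a vector $v$, take the least $j\ge0$ with $2^js_0\ge\|v\|$, and round each coordinate without bias to a neighbouring multiple of $2^js_0/\sqrt d$. The result $Q(v)$ satisfies $\E Q(v)=v$ and $\E\|Q(v)\|^2\le2\|v\|^2+s_0^2$. It is described by $j$ and an integer vector of norm at most $2\sqrt d$, so it takes $j+O(d)$ bits. For every vector $h$,
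\[
\E\|h+\tfrac12Q(v)\|^2\le\tfrac12\|h\|^2+\tfrac12\|h+v\|^2+s_0^2/4 .
\]
The algorithm adds $\frac12Q(y-x)$ to $x$ and $\frac1{2\gamma}Q(\gamma(g-g_i))$ to $g_i$. The new potential then has conditional expectation at most $(1-\rho/2)\Phi+ns_0^2$.

Since $\frac1n\sum_i\|g_i^*\|^2\le8L\Delta$, initially $\Phi\le Cn\Delta/\mu$. After $O(\rho^{-1}\log(n\kappa\Delta/\eps))$ steps, $\E\Phi\le2\eps/(3L)$. So $\E f(x)-\min f\le\eps/3$, and Markov's inequality gives success probability $2/3$. Each quantized vector has $\E\|v\|^2\le4\E\Phi$, so $\E j=O(\log(n\kappa\Delta/\eps))=O(d)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Only the lower bound for $\kappa<n/2+1$ remains. We use a volume argument of the type in \cite{tl,ka}. Let $f_i(x)=\frac\mu2\|x-v_i\|^2$, with $v_i$ independent and uniform in $[-h,h]^d$, where $h^2d=2\Delta/\mu$. Success requires $\sum_iv_i$ to lie in a ball of radius $n\sqrt{2\eps/\mu}$ around $n\hat x$. This ball has at most $(3n\sqrt{\eps/\Delta})^d\le(\eps/\Delta)^{d/4}$ times the volume of the cube.

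Stop the algorithm after $K'=100K$ bits, and fix a seed with success probability at least $0.65$. Each transcript corresponds to a product set. Those of probability below $2^{-K'}/10$ have total probability at most $0.1$. Every other one has a factor of probability at least $(2^{-K'}/10)^{1/n}$. Conditioning on the remaining factors bounds its success probability by $(10\cdot2^{K'})^{1/n}(\eps/\Delta)^{d/4}$. This must exceed $1/2$, so $K=\Omega(nd\log(\Delta/\eps))$.
\end{proof}

\subsection{Convex Case}
\begin{proof}[Proof of Theorem~\ref{thm:c}]
Let $c_*$ be the constant $c$ of Theorem~\ref{thm:sc}. Put $\Delta=\eps/c_*$ and $\mu=2\Delta/B^2$. Every instance of $\mathcal C(L,\mu,\Delta)$ has $\|x^*\|\le B$. Moreover $\kappa=c_*LB^2/(2\eps)\ge n$ when $c$ is small. Now apply Theorem~\ref{thm:sc}.
\end{proof}

\subsection{Average Smooth Case}
\begin{proof}[Proof of Theorem~\ref{thm:avg}]
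In (\ref{eq:inst}), take $a=\sqrt n(L-\mu)/12$ and $\lambda=n\mu/a=12\sqrt n/(\kappa-1)\le2$. Since $\sum_i\|P_iv\|^2=v^\top Hv$, the components are $(a\sqrt{\|H\|/n}+\mu)$-average smooth. This constant is at most $L$ when $\|H\|\le144$. As $n\lambda^{-1/2}=\Omega(n+n^{3/4}\sqrt\kappa)$, part 1 follows from (\ref{eq:master}). Part 2 follows from part 1 by choosing $\Delta$ and $\mu$ as in the proof of Theorem~\ref{thm:c}.
\end{proof}

\subsection{Exact Function Values}
\begin{proof}[Proof of Theorem~\ref{thm:val}]
Use (\ref{eq:inst}) with $a=L-3\mu$, $\lambda=2n\mu/a\le2$, and $\Delta/2$ in place of $\Delta$. Add $\frac\nu2x^\top G_ix$ to $f_i$. Here $\nu=\mu/(2d^2)$, and the $G_i$ are independent standard Gaussians in the space of symmetric matrices with the Frobenius inner product.

With probability at least $0.99$, all $\|G_i\|\le2d$, so each Hessian changes by at most $\mu/d$. On this event and that of Proposition~\ref{prop:spec}, the instance lies in $\mathcal C(L,\mu,\Delta)$, and its minimizer is within $s/(\lambda d)$ of $sx_\lambda$. Thus the algorithm, stopped after $100$ times its expected number of queries, meets the hypothesis of Lemma~\ref{lem:base} with $\delta=C\eps/\Delta$.

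Up to known terms, a value or a directional derivative of component $i$ equals $\langle Q,aP_i+\nu G_i\rangle$ for a symmetric matrix $Q$ chosen by the algorithm. By Gram--Schmidt, we may assume that the matrices $Q$ used for each component are orthonormal. Each reply is then $a\langle Q,P_i\rangle+\nu g$, where $g$ is standard normal and independent of the past and of the projections. So the replies form a protocol. Since $|a\langle Q,P_i\rangle|\le L\sqrt d$, each carries at most $\frac12\log(1+L^2d/\nu^2)=O(\log d)$ nats. Lemma~\ref{lem:base} completes the proof.
\end{proof}

\section{Conclusion and Future Work}
The rate $(n+\sqrt{\kappa n})\log(1/\eps)$ does not depend on the choice of oracle. In high dimension, any method that learns about the components one at a time must extract $d$ times that many bits, and at high accuracy this many suffice.

Our lower bounds need $d\ge(\kappa\Delta/\eps)^C$ for a large exponent that we have not optimized. Some condition on $d$ is necessary, since in low dimension a quadratic component can send its whole Hessian cheaply. It remains open to find the true threshold, and to remove the factor $\log d$ from Theorem~\ref{thm:val}.

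\begin{thebibliography}{99}\small
\bibitem{qsgd} D. Alistarh, D. Grubic, J. Li, R. Tomioka, M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. NeurIPS, 2017.
\bibitem{katyusha} Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. STOC, 2017.
\bibitem{as} Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
\bibitem{bass} H. Bass. The Ihara--Selberg zeta function of a tree lattice. \emph{Internat. J. Math.} 3, 1992.
\bibitem{bhsw} M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.
\bibitem{cr} L. Condat, P. Richt\'arik. A simple linear convergence analysis of the Point-SAGA algorithm. Preprint, 2024.
\bibitem{ds} K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, Vol. I, 2001.
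\bibitem{defazio} A. Defazio. A simple practical accelerated method for finite sums. NeurIPS, 2016.
\bibitem{dem} M. Derezi\'nski, E. N. Epperly, R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem{dorn} Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, A. Gasnikov. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.
\bibitem{ghadiri} M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. STOC, 2024.
\bibitem{gstw} U. Girish, M. Sinha, A. Tal, K. Wu. Fourier growth of communication protocols for XOR functions. FOCS, 2023.
\bibitem{hhy} Y. He, X. Huang, K. Yuan. Unbiased compression saves communication in distributed optimization: When and how much? NeurIPS, 2023.
\bibitem{ka} J. H. Korhonen, D. Alistarh. Towards tight communication lower bounds for distributed optimisation. NeurIPS, 2021.
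\bibitem{adiana} Z. Li, D. Kovalev, X. Qian, P. Richt\'arik. Acceleration for compressed gradient descent in distributed and federated optimization. ICML, 2020.
\bibitem{diana} K. Mishchenko, E. Gorbunov, M. Tak\'a\v{c}, P. Richt\'arik. Distributed learning with compressed gradient differences. Preprint, 2019.
\bibitem{shamir} O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.
\bibitem{tl} J. N. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. \emph{J. Complexity} 3, 1987.
\bibitem{vww} S. Vempala, R. Wang, D. Woodruff. The communication complexity of optimization. SODA, 2020.
\bibitem{ws} B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
\bibitem{xlz} G. Xie, L. Luo, Z. Zhang. A general analysis framework of lower complexity bounds for finite-sum optimization. arXiv preprint, 2019.
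\end{thebibliography}

\appendix
\section{Detailed Proofs for Section~\ref{sec:frame}}\label{app}
We use twice the inequality
\begin{align}\label{eq:log}
v-\log(1+v)\ge\frac{v^2}{2(2+v)}\qquad(v>-1).
\end{align}
The difference of the two sides vanishes at $0$, and its derivative $\frac{v(v^2+3v+4)}{2(1+v)(2+v)^2}$ has the sign of $v$.

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:spec}}]
Let $G$ be a $d\times d$ matrix with independent $N(0,1/d)$ entries, cut into $n$ row blocks $G_i$. We may take $P_i=G_i^\top(G_iG_i^\top)^{-1}G_i$. For $k\le d$, any fixed $k$ rows of $G$ form a matrix whose singular values lie within $\sqrt{k/d}+t$ of $1$, except with probability $2e^{-dt^2/2}$ \cite{ds}. So with probability at least $0.99$, $\|G\|\le3$ and the singular values of all blocks lie in $[1/4,2]$. On this event,
\[
\tfrac14G^\top G\preceq H\preceq16G^\top G\preceq144I,\qquad \langle b,x_\lambda\rangle\le4b^\top(G^\top G+\lambda I)^{-1}b .
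\]
Let $j=\lceil d\sqrt\lambda/2\rceil+1$, and let $A$ be a principal submatrix of $G^\top G$ of order $d-j$. By interlacing, $\tr(G^\top G+\lambda I)^{-1}\le j/\lambda+\tr A^{-1}$. The mean of the inverse Wishart law gives $\E\tr A^{-1}=d(d-j)/(j-1)$. By rotation invariance,
\[
\E\,b^\top(G^\top G+\lambda I)^{-1}b\le\frac{j}{d\lambda}+\frac d{j-1}\le C\lambda^{-1/2}.
\]
Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:info}}]
Realize $P_i$ as the projection onto the span of $pd$ independent standard Gaussian vectors. All $d$ of these vectors are independent, and we take them conditionally independent of $\F_t$ given the projections. Hence $J_t$ is at least the sum of their individual mutual informations with $\F_t$.

A vector $g$ in block $i$ has $\E[gg^\top\mid P_i]=nP_i$, and so $\E[gg^\top\mid\F_t]=nM_i$. The Gaussian maximizes entropy for given second moments. Therefore the mutual information of $g$ and $\F_t$ is at least $-\frac12\E\log\det(nM_i)$. Summing,
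\begin{align}\label{eq:det}
-\sum_i\E\log\det(nM_i(t))\le2nJ_t/d .
\end{align}
The eigenvalues $v$ of $nN_i$ sum to zero and satisfy $2+v\le3n/2$. By (\ref{eq:log}), $-\log\det(nM_i)\ge\frac n3\|N_i\|_F^2$. This proves the second claim.

The trace term in $\psi_s$ has mean zero, and the other terms telescope. Hence
\[
\E\sum_{s\le t}\psi_s=-\sum_i\E\log\det\frac{I+nM_i(t)}2\le-\frac12\sum_i\E\log\det(nM_i(t))\le\frac{nJ_t}d,
\]
by the arithmetic--geometric mean inequality and (\ref{eq:det}). The first claim follows from $\chi_s\le\psi_s/n$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:clean}}]
Fix a dense sequence of pairs of unit vectors. After each message, its speaker $i$ repeats the following step as long as possible. It takes the first pair $(x,y)$ for which $Z=x^\top(P_i-M_i)y$ has conditional variance above $\tau$, and sends the bit $1\{Z>0\}$. Here the conditioning includes all bits sent so far. The original messages ignore the extra bits.

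Since $|Z|\le1$, this bit changes $x^\top M_iy$ by $\E|Z|\ge\E Z^2>\tau$ in conditional mean absolute value. So it raises $\|N_i\|_F^2$ by more than $\tau^2$ in conditional expectation. The original messages do not lower this quantity in expectation, and it never exceeds $d$. Therefore the expected number $\ell$ of bits appended to the first $t$ messages is finite.

Given the original transcript, the appended bits form a prefix-free code, so they add at most $\ell$ nats. By Lemma~\ref{lem:info},
\[
\frac{12\ell}d=\tau^2\ell\le\sum_i\E\|N_i\|_F^2\le\frac{6(J_t+\ell)}d,
\]
and hence $\ell\le J_t$.

When the speaker stops, its conditional law satisfies the variance bound, and the other laws have not changed. The bound also holds at time $0$. Otherwise one bit would give $\tau^2\le6(\log2)/d$, which is false.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:fresh}}]
Put $K=12R^2$, $h=\tau^{1/4}$ and $\Gamma=\E\|\xi_{\bar\sigma}\|^2\ge1$. For $t\le\bar\sigma$ we have $\|e_t\|\le12R$, so $\|u_l(\bar\sigma)\|\le13R$. With Lemma~\ref{lem:info}, this gives $\Gamma\le6\Lambda+169nR^2\le C\Lambda^5$.

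Let $t_0=\sigma$. Let $t_{j+1}$ be the first $t\in(t_j,\bar\sigma]$ with $\|\xi_t-\xi_{t_j}\|>h$, or $\bar\sigma$ if there is none. Since $\xi$ is a martingale, the expected number of $j$ with $t_j<\bar\sigma$ is at most $1+\Gamma/h^2$.

Write $X_j=X(\xi_{t_j})$ and $y_j=y(\xi_{t_j})$. For $t_j<t\le t_{j+1}$ we have $\|\xi_{t-1}-\xi_{t_j}\|\le h$, and therefore
\[
\|X(\xi_{t-1})D_ty(\xi_{t-1})\|\le\|X_jD_ty_j\|+2K^2h\|D_t\|_F .
\]
By orthogonality of the increments of $M_i$, and because the protocol is clean,
\[
\E\Big[\sum_{t>t_j,\ i_t=i}\|X_jD_ty_j\|^2\ \Big|\ \F_{t_j}\Big]\le\E\big[\|X_j(P_i-M_i(t_j))y_j\|^2\mid\F_{t_j}\big]\le\tau\|X_j\|_F^2\|y_j\|^2\le\tau K^4 .
\]
Also $\E\sum_{t\le\bar\sigma}\|D_t\|_F^2\le\Gamma$. The expectation in the lemma is thus at most
\[
2\tau K^4(1+\Gamma/h^2)+8K^4h^2\Gamma\le12K^4\Gamma\sqrt\tau\le C\Lambda^{21}d^{-1/4}=C\Lambda^{-9}\le\Lambda^{-8}.\qedhere
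\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:growth}}]
\emph{Step 1: $V$ grows much more slowly than $W$.}
Let $i=i_t$ and condition on $\F_{t-1}$. The term $u_i^\top\Sigma_iu_i$ changes in expectation by $-\E\|D_tu_i\|^2=-\beta^{-2}\E\|e_t\|^2$. For $l\ne i$, the term $u_l^\top\Sigma_lu_l$ changes in expectation by $\E\,e_t^\top\Sigma_le_t$. Since $\Sigma_l=p(1-p)I+(1-2p)N_l-N_l^2$,
\[
e_t^\top\Sigma_le_t\le\Big(p(1-p)+\frac\theta n\Big)\|e_t\|^2+\frac n\theta\|N_le_t\|^2 .
\]
The main terms nearly cancel:
\[
(n-1)p(1-p)-\beta^{-2}=(1-p)^2\big(1-(1+\theta)^{-2}\big)\le2\theta .
\]
As $V(0)=1-p$, summing over $t\le\sigma_a$ and using (\ref{eq:err}) gives
\begin{align}\label{eq:V}
\E V(\sigma_a)\le1+3\theta\,\E W(\sigma_a)+\frac n\theta\E\mathcal E\le3\big(1+\theta\,\E W(\sigma_a)\big).
\end{align}

\emph{Step 2: a bound for one message.}
Fix $a$. For $t\ge\sigma_a$, put
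\[
y_l(t)=u_l(t)-u_l(\sigma_a),\qquad Y_l(t)=y_l(t)^\top S_l(t)y_l(t).
\]
Let $\sigma_a<t\le\sigma_{a+1}$ and $i=i_t$. Write $u=u_i(\sigma_a)$ and $y=y_i(t-1)=y_i(t)$, so that $e_t=-\beta D_t(u+y)$. Let $S,S'$ be as in the definition of $\psi_t$. Then $y^\top(S+S')y=Y_i(t-1)+Y_i(t)$. We claim that
\begin{align}\label{eq:step}
\|e_t\|^2\le6\beta^2\|D_tu\|^2+n^2\|N_i(t-1)e_t\|^2+12\beta^2\chi_t\big(Y_i(t-1)+Y_i(t)\big).
\end{align}
If $\chi_t=1$, this follows from $D_t^2\preceq2M_i(t-1)^2+2M_i(t)^2\preceq2(S+S')$.

Otherwise $\chi_t=p\psi_t$. Let $Z=S^{-1/2}D_tS^{-1/2}$, so that $\psi_t=\tr(Z-\log(I+Z))$. By (\ref{eq:log}), $Z^2\preceq2\psi_t(2I+Z)$. Applied to the vector $S^{1/2}y$, this reads
\[
\|S^{-1/2}D_ty\|^2\le2\psi_t\,y^\top(S+S')y .
\]
Separating the eigenvalues of $M_i(t-1)$ below and above $2p$ shows that $I\preceq3pS^{-1}+n^2N_i(t-1)^2$. Apply this to $e_t$, and use $S\succeq pI$ to get
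\[
3p\|S^{-1/2}e_t\|^2\le6\beta^2\|D_tu\|^2+6\beta^2p\|S^{-1/2}D_ty\|^2 .
\]
This proves (\ref{eq:step}).

\emph{Step 3: a pathwise bound on $Y_l$.}
When $l$ speaks, $Y_l$ changes by $y_l^\top D_ty_l$. Otherwise it changes by $2y_l^\top S_le_t+e_t^\top S_le_t$, and
\[
e_t^\top S_le_t\le3p\|e_t\|^2+n\|N_le_t\|^2 .
\]
Let $U_l(t)$, for $\sigma_a\le t\le\bar\sigma$, be the martingale that accumulates the terms $y_l^\top D_ty_l$ and $2y_l^\top S_le_t$.

Apply Lemma~\ref{lem:fresh} with $\sigma=\sigma_a$. For speaker $l$, use the maps $y_l^\top$ and $y_l$. For a speaker $i\ne l$, use $2y_l^\top S_l$ and $\beta u_i$. These functions of the state obey the required bounds, because $\|u_l(\sigma_a)\|\le R$ on $\{\sigma_a<\bar\sigma\}$. Doob's inequality then gives $\E\max_t|U_l(t)|\le2\sqrt n\,\Lambda^{-4}$. Hence, by (\ref{eq:err}),
\[
\zeta\triangleq n\mathcal E+\sum_l\max_t|U_l(t)|\qquad\text{satisfies}\qquad n\,\E\zeta\le\Lambda^{-4}+2\Lambda^{-3/2}\le1 .
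\]
Suppose that the window is nonempty, and let $W^-=W(\sigma_{a+1}-1)-W(\sigma_a)$. For every $t$ in the window, including the last,
\begin{align}\label{eq:Y}
Y_{i_t}(t-1)+Y_{i_t}(t)\le6pW^-+2\zeta .
\end{align}

\emph{Step 4: summing over the window.}
Let
\[
A=6\beta^2\sum_{\sigma_a<t\le\sigma_{a+1}}\|D_tu_{i_t}(\sigma_a)\|^2+n^2\mathcal E .
\]
Before the last message of the window, the clock has advanced by at most $c_0n$. By (\ref{eq:step}) and (\ref{eq:Y}),
\[
W^-\le A+12\beta^2c_0n\,(6pW^-+2\zeta).
\]
Since $72\beta^2c_0\le1/2$, it follows that $W^-\le C(A+n\zeta)$. The last message adds at most $A+12\beta^2(6pW^-+2\zeta)$. Thus
\[
W(\sigma_{a+1})-W(\sigma_a)\le C(A+n\zeta).
\]
Given $\F_{\sigma_a}$, the future increments of $M_i\,u_i(\sigma_a)$ have total variance at most that of $P_iu_i(\sigma_a)$, which is $u_i^\top\Sigma_iu_i$ at time $\sigma_a$. So $\E A\le C\,\E V(\sigma_a)+1$. With (\ref{eq:V}),
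\[
\E W(\sigma_{a+1})-\E W(\sigma_a)\le C_0\big(1+\theta\,\E W(\sigma_a)\big).
\]
Therefore $1+\theta\,\E W(\sigma_a)\le(1+C_0\theta)^a\le e^{C_0\theta a}$. The bound on $\E V(\sigma_a)$ follows from (\ref{eq:V}).
\end{proof}

\end{document}
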